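# The bootstrap fails for the Grenander estimator at every monotone density

Claude

*Autonomous unpublished manuscript*

**Abstract:** The nonparametric bootstrap is known to be inconsistent for the Grenander estimator at a point where the density has a nonzero derivative. We show that the failure needs neither smoothness nor a large sample. For every $\epsilon>0$ there is a $\delta>0$ such that, for every sample size, every nonincreasing density and every point where the density is positive, the Kolmogorov error of the bootstrap is at least $\delta$ with probability at least $1-\epsilon$. Up to the probability that the estimator vanishes, the bound survives any data-dependent change of location and scale. At each continuity point, the sequence of errors almost surely has all of $[0,1]$ as its set of limit points. We also prove a uniform lower bound for resampling from the Grenander estimator itself, and we discuss some open questions.

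## 1. Introduction

Let $X_1,\ldots,X_n$ be i.i.d. with distribution function $F$ and nonincreasing density $f$ on $(0,\infty)$. The Grenander estimator $\hat f_n$ (Grenander [8]) is the left derivative of the least concave majorant of the empirical distribution function $\mathbb F_n$. Its behavior at a point $t$ depends on the local shape of $f$. A nonzero derivative gives the rate $n^{1/3}$ and Chernoff's distribution (Prakasa Rao [14], Groeneboom [9]). A flat stretch gives the rate $n^{1/2}$ (Carolan and Dykstra [4]), and at a jump the estimator is not consistent (Anevski and Hössjer [2]). This variety makes the bootstrap attractive, since it can be run without knowing the rate.

Kosorok [11, Theorem 2.1] proved that the nonparametric bootstrap is inconsistent for $\hat f_n(t)$ when $f$ is supported on $[0,1]$ and has a derivative bounded away from zero and infinity. Related findings for other cube root estimators are due to Abrevaya and Huang [1] and Léger and MacGibbon [12]. Sen, Banerjee and Woodroofe [15] extended the negative conclusion to resampling from $\hat f_n$. They also argued, partly by simulation, that neither bootstrap distribution has a limit in probability. Cattaneo, Jansson and Nagasawa [5, Theorem A.1] treat generalized Grenander-type estimators and allow the first nonzero derivative to have higher order.

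These theorems concern a fixed $f$ with polynomial behavior near $t$, and they assert that the error of the bootstrap does not tend to zero in probability. Three possibilities remain. The bootstrap might work for some other $f$. It might work for a substantial fraction of samples. Finally, it might have the right shape, so that a data-driven correction of its center and spread would repair it.

Our main result, Theorem 2.1, excludes all three, with constants that do not depend on $n$, $f$ or $t$. The central step is Theorem 2.2. It says that the values of the limiting bootstrap distribution function at any finite number of points have a joint density. That function therefore almost surely avoids any given location-scale family. Proposition 2.1 shows that the exceptional probability in Theorem 2.1 cannot be removed.

Several ingredients are borrowed. The description of the bootstrap limit by two independent Gaussian processes appears in [1], [11] and [15]. Mallick, Sarkar and Kuchibhotla [13] obtained limits with general convex drifts for triangular arrays in isotonic regression. Conditioning on all but finitely many Gaussian coordinates is a standard device (Kim and Pollard [10, Lemma 2.6], Davydov, Lifshits and Smorodina [7]).

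Section 2 treats the nonparametric bootstrap and Section 3 treats resampling from $\hat f_n$. Section 4 describes the scope of the results and lists open questions.

## 2. Pointwise error of the nonparametric bootstrap

Call $(n,f,t)$ *admissible* if $n\ge1$, $f$ is a nonincreasing density on $(0,\infty)$, $t>0$ and $f(t)>0$. Let $\hat f_n^*$ be the Grenander estimator of a sample of size $n$ from $\mathbb F_n$, and let $\mathrm P^*$ denote probability given the data. Put
$$H_n(x)\equiv \mathrm P(\hat f_n(t)-f(t)\le x),\qquad H_n^*(x)\equiv \mathrm P^*(\hat f_n^*(t)-\hat f_n(t)\le x),$$
$$D_n\equiv\sup_x|H_n^*(x)-H_n(x)|,\qquad \bar D_n\equiv\inf_{\mu\in\mathbb R,\ \tau>0}\ \sup_x|H_n^*(\mu+\tau x)-H_n(x)|.$$
No rate appears, because the Kolmogorov distance is scale invariant. The infimum is taken sample by sample, so $\mu$ and $\tau$ may depend on both the data and $f$. All probability spaces are completed.

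**Theorem 2.1.** *For every $\epsilon>0$ there is a $\delta>0$ such that every admissible $(n,f,t)$ satisfies*
$$\mathrm P\left(D_n\ge\delta\ \text{ and }\ \bar D_n\ge\delta-F(t)^n\right)\ge1-\epsilon .$$

The term $F(t)^n$ is the probability that $\hat f_n(t)=0$. It cannot be dropped, since both distributions are point masses when $F(t)=1$. Under the assumptions of [11], consistency would give $D_n\to0$ in probability by Pólya's theorem. Thus Theorem 2.1 contains the inconsistency theorem of [11].

We begin the proof with a general result on Gaussian processes with concave drift. Let $\dot g:\mathbb R\to[-\infty,\infty]$ be nonincreasing and let $\kappa\ge0$. We assume:

A1. $\dot g(0)=0$, and the interior $(\alpha,\beta)$ of $\{|\dot g|<\infty\}$ contains $(-1,1)$;

A2. $a\equiv\dot g(+\infty)<b\equiv\dot g(-\infty)$; and

A3. $\beta-\alpha\le1/\kappa$, where $1/0\equiv\infty$.

Let $g(s)\equiv\int_0^s\dot g$, and let $I$ be the closure of $(\alpha,\beta)$ in $\mathbb R$. If $\kappa=0$, let $W$ be two-sided Brownian motion. If $\kappa>0$, let $W$ be a Brownian bridge on $[0,1/\kappa]$, extended periodically. In both cases
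$$\mathrm EW(s)W(s')=(|s|\wedge|s'|)\mathbf 1\{ss'>0\}-\kappa ss',\qquad s,s'\in I.$$
Let $W^*$ be an independent copy of $W$, and put $Z\equiv g+W$.

We use the norm $\|w\|\equiv\sup_s|w(s)|/(1+|s|)$. If $\kappa=0$, let $\mathbb B$ consist of the continuous $w$ with $w(s)=o(|s|)$ at infinity, and let $\Psi$ consist of the Lipschitz functions whose derivative has compact support. If $\kappa>0$, let $\mathbb B$ and $\Psi$ consist of the continuous and the Lipschitz functions of period $1/\kappa$. Then $\Psi$ is dense in the separable space $\mathbb B$. A Lipschitz function with compact support in $(\alpha,\beta)$ is regarded as a member of $\Psi$, by periodic extension if necessary.

The functionals $\Delta$, $S$ and $K$ defined below ignore additive constants, so we freely replace $\psi\in\Psi$ by $\psi-\psi(0)$. With this convention $\Psi$ lies in the Cameron–Martin space of $W$, and we have three standard facts (Bogachev [3, Chapters 2 and 3]):

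G1. Every ball centered in $\Psi$ contains $W$ with positive probability.

G2. For $\phi\in\Psi$, the law of $W^*+\phi$ has density $\exp\{\zeta(\phi)-\mathrm E\zeta(\phi)^2/2\}$ relative to that of $W^*$. Here $\zeta(\phi)\equiv\int\dot\phi\,dW^*$, taken over one period if $\kappa>0$.

G3. If $\phi_1,\ldots,\phi_d\in\Psi$ are linearly independent modulo constants, then $W=W^\circ+\sum_j\xi_j\phi_j$, where $\xi$ is a nondegenerate normal vector independent of $W^\circ$.

Let $\mathcal Y$ be the class of $y:\mathbb R\to[-\infty,\infty)$ that are continuous on $I$, finite on $(\alpha,\beta)$, equal to $-\infty$ off $I$, and satisfy $\sup_s\{y(s)-xs\}<\infty$ for all $x\in(a,b)$. Since $(a,b)$ is open, for each such $x$ there are $C,c>0$ with $y(s)-xs\le C-c|s|$. We have $g\in\mathcal Y$ and $\mathcal Y+\mathbb B\subset\mathcal Y$. For $x\in(a,b)$, define
$$R_y(x)\equiv\sup_{s\ge0}\{y(s)-xs\},\qquad L_y(x)\equiv\sup_{s\le0}\{y(s)-xs\},\qquad \Delta_y\equiv R_y-L_y .$$
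The suprema are attained. The map $(w,x)\mapsto\Delta_{y+w}(x)$ is continuous on $\mathbb B\times(a,b)$ and nonincreasing in $x$. If $\Delta_y$ has exactly one zero, we call it $S(y)$. Finally, put
$$K_y(x)\equiv\mathrm P(\Delta_{y+W^*}(x)\le0),\qquad x\in(a,b),$$
with $K_y(x)\equiv0$ for $x\le a$ and $K_y(x)\equiv1$ for $x\ge b$. This probability is over $W^*$ only. The function $K_g$ will be the limiting sampling distribution, and the random function $K_Z$ will be the limiting bootstrap distribution before centering at the estimator.

Call $y\in\mathcal Y$ *regular* if, almost surely, $\Delta_{y+W^*}$ takes both signs and no $R_{y+W^*}(x)$ is attained at $0$ or at $\beta$. A *tent* is a triangular function of height one whose base has rational endpoints and lies in $(0,\beta)$. There are countably many tents.

**Lemma 2.1.** *Under A1–A3 the following hold.*

(i) *If $y$ is regular, then $S(y+W^*)$ exists almost surely and has distribution function $K_y$, which is continuous. Moreover, $K_{y+w}\to K_y$ uniformly as $\|w\|\to0$.*

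(ii) *Every $g+\psi$ with $\psi\in\Psi$ is regular, and $Z$ is almost surely regular.*

*Proof.* For (i), fix $x$ and a tent $\phi$, and write $W^*=W^\circ+\xi\phi$ by G3. Given $W^\circ$, the value $L_{y+W^*}(x)$ does not depend on $\xi$. If $R_{y+W^*}(x)$ is attained in $\{\phi>0\}$ for one value of $\xi$, then it is strictly larger for every larger value. So at most one $\xi$ gives both such a maximizer and $\Delta_{y+W^*}(x)=0$. A union over tents yields $\mathrm P(\Delta_{y+W^*}(x)=0)=0$.

The zero set of $\Delta_{y+W^*}$ is therefore almost surely a nonempty interval without rational points, hence a singleton. The law of that point has no atoms and has distribution function $K_y$. Dominated convergence gives $K_{y+w}\to K_y$ pointwise, and monotonicity makes the convergence uniform.

For (ii), let $z=g+\psi+cW$ with $c>0$. If some $R_z(x)$ is attained at $0$, then $W(s)\le Cs$ for small $s>0$. If it is attained at $\beta$, then $\beta$ and $g(\beta)$ are finite. Since $g\ge g(\beta)$ on $[0,\beta]$, we then have $W(s)-W(\beta)\le C(\beta-s)$ on that interval. The law of the iterated logarithm excludes both events. Next, almost surely,
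$$R_z(x)\to\infty\ \text{ as }x\downarrow a,\qquad L_z(x)\to\infty\ \text{ as }x\uparrow b.\tag{2.1}$$
If $a=-\infty$, the first limit follows from $R_z(x)\ge z(1/2)-x/2$. If $a$ is finite, then $\beta=\infty$, $\kappa=0$ and $g(s)\ge as$ for $s\geq0$, so it follows from $\sup_{s\ge0}W(s)=\infty$. The second limit is symmetric. As $R_z$ is nonincreasing and $L_z$ is nondecreasing, $\Delta_z$ takes both signs.

Taking $c=1$ proves the first assertion of (ii). Taking $\psi=0$ and $c=\sqrt2$ proves the second, by Fubini's theorem. $\square$

**Theorem 2.2.** *Assume A1–A3. For any $d\geq1$ and $a<x_1<\cdots<x_d<b$, the vector $(K_Z(x_1),\ldots,K_Z(x_d))$ has a Lebesgue density on $\mathbb R^d$.*

*Proof.* Fix $s_0=-1/2$ and $0<s_d<\cdots<s_1<1/2$, and let $\ell_j\equiv s_j-s_0$. Choose $\phi_1,\ldots,\phi_d\in\Psi$ with $\phi_j(s_l)=\ell_j\mathbf 1\{l=j\}$ for $0\le l\le d$. By G2, for any $y\in\mathcal Y$ the map $\phi\mapsto K_{y+\phi}(x)$ is real analytic on each finite-dimensional subspace of $\Psi$. Its derivative at zero in the direction $\phi_j$ is
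$$\partial_jK_y(x)=\mathrm E\left[\mathbf 1\{\Delta_{y+W^*}(x)\le0\}\,\zeta(\phi_j)\right].\tag{2.2}$$
Let $J(y)\equiv\det(\partial_jK_y(x_i))_{i,j}$. Then $\theta\mapsto J(y+\theta\psi)$ is analytic for every $\psi\in\Psi$. If $y$ is regular, Lemma 2.1 and dominated convergence show that $w\mapsto J(y+w)$ is continuous at zero.

We first find $\psi_0\in\Psi$ with $J(g+\psi_0)\neq0$. For $M>0$, choose $\psi\in\Psi$ with $(g+\psi)(s_l)=-M(s_l-s_0)$ for $0\le l\le d$. Choose a nonnegative $\chi\in\Psi$ that equals one on $I\setminus(-3/4,3/4)$ and whose zeros in $I$ are exactly $s_0,\ldots,s_d$. Put $y_m\equiv g+\psi-m\chi$. As $m\to\infty$, the two suprema concentrate on the zeros of $\chi$, so
$$\Delta_{y_m+W^*}(x)\to\max_{1\le j\le d}\ell_j(Y_j-M-x),\qquad Y_j\equiv\frac{W^*(s_j)-W^*(s_0)}{\ell_j}.$$
The covariance of $Y_j$ and $Y_l$ is $\sigma_j^2\wedge\sigma_l^2$, where $\sigma_j^2\equiv1/\ell_j-\kappa$. Thus $Y$ is a Brownian motion observed at the times $0<\sigma_1^2<\cdots<\sigma_d^2$.

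Adding $\theta\phi_j$ to $W^*$ adds $\theta$ to $Y_j$ and leaves the other $Y_l$ unchanged. Hence (2.2), dominated convergence and G2 give $\partial_jK_{y_m}(x)\to-p_j(M+x)$, where
$$p_j(q)\equiv\frac{e^{-q^2/(2\sigma_j^2)}}{\sqrt{2\pi}\,\sigma_j}\,\mathrm P(Y_l\le q\text{ for all }l\ne j\mid Y_j=q).$$
As $q\to\infty$, the conditional probability tends to $\mathrm P(Y_l\le Y_j\text{ for all }l>j)>0$. Indeed, for $l<j$ the conditional mean of $Y_l$ is $q\sigma_l^2/\sigma_j^2$ and its conditional variance is fixed, while the later increments are independent of $Y_j$.

In the expansion of $\det(p_j(M+x_i))$, the term of a permutation $\pi$ therefore has absolute value
$$\exp\Big\{-M^2\sum_j\frac1{2\sigma_j^2}-M\sum_j\frac{x_{\pi(j)}}{\sigma_j^2}+O(1)\Big\},\qquad M\to\infty .$$
By the strict rearrangement inequality, exactly one permutation minimizes $\sum_jx_{\pi(j)}/\sigma_j^2$. Its term dominates, so the determinant is nonzero for large $M$. Fix such an $M$ and take $\psi_0=\psi-m\chi$ with $m$ large.

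We next show that $J(Z)\ne0$ almost surely. Let $\Psi_0\subset\Psi$ be countable and dense. Since $g+\psi_0$ is regular, $J$ does not vanish near it. So for every path of $W$ there is a $\psi\in\Psi_0$ with $J(Z+\psi)\ne0$. For a fixed nonconstant $\psi$, write $W=W^\circ+\xi\psi$. The analytic function $\theta\mapsto J(g+W^\circ+\theta\psi)$ either vanishes identically or has countably many zeros. In both cases
$$\mathrm P\big(J(Z)=0,\ J(Z+\psi)\ne0\mid W^\circ\big)=0.$$
A union over $\Psi_0$ proves the claim.

Finally, write $W=W^\circ+\sum_j\xi_j\phi_j$. For almost every $W^\circ$, the smooth map $\xi\mapsto(K_Z(x_i))_{i\le d}$ has nonzero Jacobian at almost every $\xi$. By the inverse function theorem, the set where the Jacobian is nonzero is a countable union of open sets on which the map is a diffeomorphism. Null sets therefore have null preimages. Since $\xi$ has a density, the theorem follows. $\square$

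We now return to the estimator. Multiplying the observations and $t$ by a constant changes none of $D_n$, $\bar D_n$ and $F(t)$. We may therefore choose units in which $nf(t)=1$. Put
$$\lambda(s)\equiv nf(t+s)\quad(s>-t),\qquad \Lambda(s)\equiv\int_0^s\lambda\quad(s\ge-t),$$
and let $\lambda(s)\equiv\infty$ for $s\le-t$. Then $\lambda(0)=1$ and $t\le n$.

Place $n$ independent uniform points in $[0,n)$ and repeat them with period $n$. Let $\Pi$ be their right-continuous counting function, with $\Pi(0)=0$. It has stationary increments. Let $\Pi^*$ be an independent copy. The data and the resample can be represented jointly by
$$n\{\mathbb F_n(t+\cdot)-\mathbb F_n(t)\}=N\equiv\Pi\circ\Lambda,\qquad n\{\mathbb F_n^*(t+\cdot)-\mathbb F_n^*(t)\}=N^*\equiv\Pi^*\circ N .$$
The second identity holds because $n$ consecutive unit increments of $\Pi^*$ are multinomial. The least concave majorants of $N$ and $N^*$ on $[-t,\infty)$ have left slopes $T\equiv n\hat f_n(t)$ and $T^*\equiv n\hat f_n^*(t)$ at zero.

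Doob's inequality for the martingale $(\Pi(r)-r)/(1-r/n)$ on $[0,n/2]$, with symmetry and periodicity, gives $\mathrm E\sup_{|r|\le\ell}|\Pi(r)-r|^2\le16\ell$ for all $\ell>0$. Summing Chebyshev bounds over dyadic scales, we obtain
$$\mathrm P(\omega_\Pi(q)>\eta)\le\frac{64}{\eta^2q},\qquad\text{where}\quad \omega_\Pi(q)\equiv\sup_{\ell\ge q}\frac1\ell\sup_{|r|\le\ell}|\Pi(r)-r| .\tag{2.3}$$

Consider a sequence of admissible triples with $n\to\infty$. We index it by $k$ and often suppress the index. Some subsequence satisfies one of the following conditions:

B1. $\lambda_k(s)\to1$ for every $s\in\mathbb R$; or

B2. $\lambda_k(-M)-\lambda_k(M)\ge\gamma$ for all $k$ and some fixed $M,\gamma>0$.

Condition B1 leads to the Gaussian model. Define
$$D(y)\equiv\sup_x|K_y(S(y)+x)-K_g(x)|,\qquad \bar D(y)\equiv\inf_{\mu\in\mathbb R,\,\tau>0}\sup_x|K_y(\mu+\tau x)-K_g(x)| .$$

**Lemma 2.2.** *Under B1, there are a pair $(g,\kappa)$ satisfying A1–A3 and a subsequence along which $(D_n,\bar D_n)\rightsquigarrow(D(Z),\bar D(Z))$.*

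*Proof.* Let
$$h\equiv\sup\{q>0:q^{1/2}(\lambda(-q)-\lambda(q))\le1\},\qquad \dot g_k(s)\equiv h^{1/2}(\lambda(hs)-1),\qquad g_k(s)\equiv\int_0^s\dot g_k .$$
Then $h\le t\le n$, and B1 gives $h\to\infty$. By Helly's theorem we may assume that $\dot g_k\to\dot g$ pointwise in $[-\infty,\infty]$ and that $h/n\to\kappa$. The definition of $h$ gives
$$\dot g_k(-s)-\dot g_k(s)\le s^{-1/2}\quad(0<s<1),\qquad \dot g_k(-2)-\dot g_k(2)\ge2^{-1/2},$$
so A1 and A2 hold. For $\alpha<s'<s<\beta$ we have $n\ge\Lambda(hs)-\Lambda(hs')=h(s-s')(1+o(1))$, which gives A3.

For $y\in\mathcal Y$ and functions $y_k:\mathbb R\to[-\infty,\infty)$, write $y_k\to y$ if:

C1. $y_k$ converges to $y$ uniformly on compact subsets of $(\alpha,\beta)$;

C2. $\limsup_k y_k(s_k)\le y(s)$ whenever $s_k\to s\in\mathbb R$; and

C3. $\limsup_k\sup_s\{y_k(s)-xs\}<\infty$ for each $x\in(a,b)$.

Applying C3 on either side of $x$ gives, for some $C,c>0$ and all large $k$,
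$$y_k(s)\le C+xs-c|s|.\tag{2.4}$$

We have $g_k\to g$. Bounded convergence gives C1. For C2, note that $g_k$ is monotone on each half-line and that $g_k(s')\to g(s')$ for $s'\notin\{\alpha,\beta\}$. For $s\neq0$, bound $g_k(s_k)$ by $g_k(s')$ with $s'$ between $0$ and $s$, and let $s'\to s$. For C3, choose $q$ with $\dot g(q)<x<\dot g(-q)$. For large $k$, the function $g_k(s)-xs$ is then maximal in $[-q,q]$, where it is at most $|x|q$.

We need two properties of this convergence. First, $y_k\to y$ implies $R_{y_k}(x)\to R_y(x)$ and $L_{y_k}(x)\to L_y(x)$. The lower bounds follow from C1 and the continuity of $y$. The upper bounds follow from C2, since (2.4) keeps approximate maximizers bounded. All the $y_k$ below are upper semicontinuous. By the switching relation (Groeneboom [9]), the left slope at zero of the least concave majorant of $y_k$ is at most $x$ if $\Delta_{y_k}(x)<0$, and at least $x$ if $\Delta_{y_k}(x)>0$. These slopes therefore converge to $S(y)$ whenever it exists.

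Second, if $y_k\to y$ and $\|w_k-w\|\to0$ with $w\in\mathbb B$, then
$$y_k+w_k\big(\,\cdot+h^{-1/2}y_k\big)\to y+w,\tag{2.5}$$
where the left side is $-\infty$ wherever $y_k$ is. Condition C1 is immediate. For any $\eta>0$ we eventually have $|w_k(r)|\le C_\eta+\eta|r|$. The left side of (2.5) at $s$ is then at most
$$y_k(s)+\eta h^{-1/2}|y_k(s)|+C_\eta+\eta|s|,$$
which is increasing in $y_k(s)$ for large $k$. Inserting (2.4), with $\eta<c$, gives C3. The same bound gives C2 along subsequences where $y_k(s_k)\to-\infty$. Along subsequences where $y_k(s_k)$ is bounded, the added term tends to $w(s)$, and C2 holds again.

Now let $W_k(r)\equiv h^{-1/2}(\Pi(hr)-hr)$, and define $W_k^*$ from $\Pi^*$ in the same way. The central limit theorem for the uniform empirical process, in its local form if $\kappa=0$, gives $W_k\rightsquigarrow W$ on compact sets (van der Vaart and Wellner [16, Section 2.11.3]). By (2.3),
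$$\mathrm P\Big(\sup_{|r|\ge q}|W_k(r)|/|r|>\eta\Big)\le\frac{64}{\eta^2q}.$$
Thus $W_k(r)/(1+|r|)$ converges weakly in $D[-\infty,\infty]$ to a continuous limit. By Skorokhod's representation we may assume, on a product space, that $\|W_k-W\|\to0$ and $\|W_k^*-W^*\|\to0$ almost surely.

Put $Z_k(s)\equiv h^{-1/2}(N(hs)-hs)$ and $Z_k^*(s)\equiv h^{-1/2}(N^*(hs)-hs)$, with value $-\infty$ for $s<-t/h$. Then
$$Z_k=g_k+W_k(\,\cdot+h^{-1/2}g_k),\qquad Z_k^*=Z_k+W_k^*(\,\cdot+h^{-1/2}Z_k).$$
Two applications of (2.5) give $Z_k\to Z$ and $Z_k^*\to Z+W^*$. By Lemma 2.1, almost surely,
$$h^{1/2}(T-1)\to S(Z),\qquad h^{1/2}(T^*-1)\to S(Z+W^*).$$
By Pólya's theorem, the distribution function of $h^{1/2}(T-1)$ converges uniformly to $K_g$. By Fubini's and Pólya's theorems, the conditional distribution function of $h^{1/2}(T^*-1)$ almost surely converges uniformly to $K_Z$. The lemma follows. $\square$

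Under B2 the estimator is determined by a bounded number of observations. For an integer $C$, let $\mathcal V_C$ consist of zero and all numbers $j/(v-u)$ of the following form: $j\in\{1,\ldots,C\}$, $u$ is among the $C$ largest negative members of $\{-t,X_1-t,\ldots,X_n-t\}$, and $v$ is among the $C$ smallest positive members. This set depends only on the data and has at most $C^3+1$ elements.

**Lemma 2.3.** *Assume B2 and $n\to\infty$. For every $\epsilon>0$ there is a $C$ such that $\mathrm P(T\in\mathcal V_C,\ T^*\in\mathcal V_C)\ge1-\epsilon$ for all large $k$.*

*Proof.* Let $\Xi$ be either $\Pi$ or $\Pi^*\circ\Pi$, and define $\omega_\Xi$ as in (2.3). If $\omega_\Pi(q)$ and $\omega_{\Pi^*}(q)$ are at most $\eta\le1$, then $\omega_\Xi(q)\le3\eta$. So $\omega_\Xi(q)\to0$ in probability as $q\to\infty$, uniformly in $n$.

Suppose that the least concave majorant of $\Xi\circ\Lambda$ has positive slope at zero. Let $u<0<v$ be its vertices next to zero, and put $r_1\equiv\Lambda(u)$ and $r_2\equiv\Lambda(v)$. The slope is $(\Xi(r_2)-\Xi(r_1))/(v-u)$. It suffices to show that $r_1$ and $r_2$ are bounded in probability. The numerator and the number of observations between $t+u$ and $t+v$ are then bounded in probability as well.

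We first bound the smaller of $|r_1|$ and $r_2$. Suppose that both exceed $q>M^2$ and that $\omega_\Xi(q)\le\eta<1$. The origin lies on or below the majorant, so $\Xi(r_1)/u\le\Xi(r_2)/v$. Hence
$$(1-\eta)\Lambda(u)/u\le(1+\eta)\Lambda(v)/v .$$
Since $v\ge r_2>q$, we have $\Lambda(v)/v\le\lambda(M)+M/q$. Considering $|u|\le q^{1/2}$ and $|u|>q^{1/2}$ separately gives
$$\Lambda(u)/u\ge\min\{q^{1/2},\ (1-Mq^{-1/2})\lambda(-M)\}.$$
As $\lambda(M)\le1$, these inequalities contradict B2 once $\eta$ is small and $q$ is large, with thresholds depending only on $M$ and $\gamma$. We can thus fix $q$ so that $\min(|r_1|,r_2)\le q$ and $\omega_\Xi(q)\le1$ outside an event of arbitrarily small probability.

We now bound the larger one. Let $\rho\equiv(\Xi(r_2)-\Xi(r_1))/(r_2-r_1)$. The function $\Xi\circ\Lambda$ lies below its chord on $[u,v]$, and $\Lambda$ is concave. Therefore
$$\Xi(r)\le\Xi(r_1)+\rho(r-r_1)=\Xi(r_2)+\rho(r-r_2),\qquad r_1\le r\le r_2 .$$
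Let $q'\ge A\ge q\vee1$. Suppose that $\max(|r_1|,r_2)>q'$ and $\omega_\Xi(q')\le1/(2A)$. Then $|\rho-1|\le1/A$. If $|r_1|\le q$, we get $\Xi(r)\le\rho(r+q)$ on $[0,A]$. If $r_2\le q$, we get $\Xi(r)\le2q+\rho r$ on $[-A,0]$. In either case,
$$\min\Big\{\sup_{0\le r\le A}(\Xi(r)-r),\ \sup_{-A\le r\le0}(\Xi(r)-r)\Big\}\le2q+1 .\tag{2.6}$$
On bounded intervals, $\Xi$ converges in total variation to a two-sided compound Poisson process with mean $r$ and positive finite variance. After centering, that process is unbounded above on both half-lines. So the limiting probability of (2.6) is arbitrarily small for large $A$. Choosing $A$ and then $q'$ completes the proof. $\square$

*Proof of Theorem 2.1.* Put $E_n\equiv\min(D_n,\bar D_n+F(t)^n)$. If the theorem fails, there are $\epsilon>0$ and admissible triples with $\mathrm P(E_n<1/k)>\epsilon$ for every $k$. Passing to a subsequence, we may assume that $n$ is bounded, or that $n\to\infty$ and B1 or B2 holds.

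Assume B1. Since $E_n\ge\bar D_n$, Lemma 2.2 gives a contradiction once we show that $\bar D(Z)>0$ almost surely. If $\bar D(Z)=0$, the convergence of types theorem gives $K_Z=K_g(\mu+\tau\,\cdot)$ for some $\mu$ and $\tau>0$. Fix $x_1<x_2<x_3$ in $(a,b)$. Then $(K_Z(x_i))_{i\le3}$ lies in the $\sigma$-compact set
$$\Gamma\equiv\{(K_g(\mu+\tau x_i))_{i\le3}:\mu\in\mathbb R,\ \tau>0\}.$$
Only countably many values are taken more than once by $K_g$. Outside these values, the first two coordinates of a point of $\Gamma$ determine $\mu$ and $\tau$, and hence the third coordinate. So $\Gamma$ is Lebesgue null, and Theorem 2.2 gives $\mathrm P(\bar D(Z)=0)=0$.

For the other two cases, let $\nu_n$ be the largest jump of $H_n^*$. Each nonzero value of $\hat f_n(t)$ or $\hat f_n^*(t)$ has the form $j/\{n(X_i-X_l)\}$, with $X_0\equiv0$. A function of the sample that is homogeneous of degree $-1$ equals a given nonzero constant with probability zero, because its level set meets each ray at most once. Hence $H_n$ can jump only at $-f(t)$, where the jump is $F(t)^n$. For the same reason, $H_n^*$ almost surely has no jump at $-f(t)$. It follows that
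$$D_n\ge\nu_n/2,\qquad \bar D_n\ge(\nu_n-F(t)^n)/2,$$
and so $E_n\ge\nu_n/2$.

If $n$ is bounded, then $\nu_n\ge n^{-n}$ gives a contradiction. Under B2, Lemma 2.3 and Markov's inequality give a $C$ such that, for large $k$, we have $\mathrm P^*(T^*\in\mathcal V_C)\ge1/2$ with probability at least $1-\epsilon/2$. On that event $\nu_n\ge1/(2C^3+2)$, which is again a contradiction. $\square$

The next result shows that $\epsilon$ cannot be taken to be zero, even for one fixed smooth density. It also shows that the error repeatedly approaches its largest possible value.

**Proposition 2.1.** *Let $X_1,X_2,\ldots$ be i.i.d. with a nonincreasing density that is positive and continuous at $t$. With probability one, the set of limit points of $(D_n)$ is $[0,1]$.*

*Proof.* Continuity gives B1, so Lemma 2.2 applies. We show below that the law of $D(Z)$ has support $[0,1]$. For each nonempty open interval $G\subset(0,1)$, it then follows that
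$$\mathrm P(D_n\in G\text{ infinitely often})\ge\limsup_n\mathrm P(D_n\in G)>0.$$
The Hewitt–Savage law makes this probability one, and intervals with rational endpoints give the result.

For $x_1\in(a,b)$ and $0<\rho<1/4$, put $g_1(s)\equiv g(s)-x_1s$. Let $\mathcal C$ be the set of $\psi\in\Psi$ for which $g_1+\psi$ attains its maximum at both $-\rho$ and $\rho$. This set is convex, and $S(g+\psi)=x_1$ on it. By Lemma 2.1 and the continuity of $\Delta$, the map $w\mapsto D(g+w)$ is continuous, on its domain, at each point of $\mathcal C$. So $\{D(g+\psi):\psi\in\mathcal C\}$ is an interval. By G1 it lies in the support of $D(Z)$. It remains to choose $x_1$ and $\rho$ so that this interval contains $[\epsilon,1-2\epsilon]$, for a given $\epsilon\in(0,1/3)$.

For $\rho\le\ell\le1/4$, let $\chi$ be the trapezoidal function that equals one on $[-\rho,\ell]$ and zero off $(-2\rho,2\ell)$. For $C\ge m(x_1)\equiv\sup g_1$, the function $\psi_{\ell,C}\equiv(C-g_1)\chi$ belongs to $\mathcal C$.

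The function $m$ is convex, nonnegative, finite on $(a,b)$ and zero at $0\in[a,b]$. Hence $m(x_1)\to0$ as $x_1\to0$ within $(a,b)$. Thus $\|\psi_{\rho,m(x_1)}\|$ is small when $x_1$ and $\rho$ are near zero, and Lemma 2.1 then gives $D(g+\psi_{\rho,m(x_1)})<\epsilon$.

Choose $x_2\in(a,b)$ with $K_g(x_2)>1-\epsilon$, and take $x_1$ so near zero that also $K_g(x_2-x_1)>1-\epsilon$. Put $U(s)\equiv W^*(s)-(x_2-x_1)s$. As $C\to\infty$,
$$\Delta_{g+\psi_{1/4,C}+W^*}(x_2)\to\sup_{[0,1/4]}U-\sup_{[-\rho,0]}U .$$
The limit is positive with probability tending to one as $\rho\to0$. For small $\rho$ and large $C$, we therefore have $K_{g+\psi_{1/4,C}}(x_2)<\epsilon$. Evaluating the difference in the definition of $D$ at $x_2-x_1$ gives $D(g+\psi_{1/4,C})>1-2\epsilon$. $\square$

## 3. Pointwise error of resampling from the estimator

Since $\hat f_n$ is itself a nonincreasing density, one may resample from it instead of from $\mathbb F_n$. This is the second scheme studied in [15]. Let $\tilde f_n$ be the Grenander estimator of a sample of size $n$ from $\hat f_n$, and put
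$$\tilde D_n\equiv\sup_x\left|\mathrm P^*(\tilde f_n(t)-\hat f_n(t)\le x)-H_n(x)\right|.$$

**Theorem 3.1.** *For every $\epsilon>0$ there are $\delta>0$ and $n_0$ such that $\mathrm P(\tilde D_n\ge\delta)\ge1-\epsilon$ for every admissible $(n,f,t)$ with $n\ge n_0$.*

*Proof.* Otherwise there is a sequence with $n\to\infty$ and $\mathrm P(\tilde D_n<1/k)>\epsilon$ that satisfies B1 or B2. Let $\hat N$ be the least concave majorant of $N$. Up to an additive constant, the counting function of the resample is $\Pi^*\circ\hat N$. Write $\tilde T\equiv n\tilde f_n(t)$.

*Case B1.* We use the construction in Lemma 2.2. By (2.1), every affine majorant of $Z$ has slope in $(a,b)$. So the least upper semicontinuous concave majorant of $Z$ is
$$\hat Z(s)=\inf_{a<x<b}\{\max(L_Z(x),R_Z(x))+xs\},\tag{3.1}$$
and $\hat Z\in\mathcal Y$. The majorants $\hat Z_k$ of $Z_k$ satisfy $\hat Z_k\to\hat Z$. Indeed, C2 and C3 follow from the convergence of $L_{Z_k}$ and $R_{Z_k}$. On $(\alpha,\beta)$, the function $\liminf\hat Z_k$ is concave and majorizes $Z$, so it majorizes $\hat Z$. This gives pointwise convergence, and concavity gives C1.

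The function $\hat Z$ is almost surely regular. The sign condition follows from $\hat Z\ge Z$ and (2.1) for $Z+W^*$. By concavity, $\hat Z$ has a linear lower bound to the right of $0$, and to the left of $\beta$ if $\hat Z(\beta)$ is finite. Maximizers at these points are then excluded as in Lemma 2.1.

Now (2.5) gives $h^{1/2}(\tilde T-1)\to S(\hat Z+W^*)$. Consequently, almost surely,
$$\liminf_k\tilde D_n\ge|V-K_g(0)|,\qquad V\equiv K_{\hat Z}(S(Z)).$$
It suffices to show that $V$ has no atoms.

Let $v(x)\in(0,\beta)$ attain $R_Z(x)$, and put $v_0\equiv v(S(Z))$. For $x\le S(Z)$, the point $v(x)$ maximizes $Z(s)-xs$ over all $s$, so $\hat Z=Z$ there. Moreover, $v(x)>v_0$ for some $x<S(Z)$. Otherwise $R_Z(x)\le C+|x|v_0$ for all such $x$. This contradicts (2.1) if $a$ is finite. If $a=-\infty$, it contradicts $R_Z(x)\ge Z(s)-xs$ for $s\in(v_0,\beta)$. Hence, almost surely, some tent $\phi$ has the following property:

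(P) $S(Z)$ exists, $R_Z(S(Z))$ is attained to the left of the base of $\phi$, and $\hat Z=Z$ at a point of $(0,\beta)$ where $\phi>0$.

Fix $\phi$ and write $Z=Z^\circ+\xi\phi$ by G3. Suppose that $z_i=Z^\circ+\xi_i\phi$, with $\xi_1<\xi_2$, both have property (P). Then $L_{z_1}=L_{z_2}$ and $R_{z_1}(S(z_2))=R_{z_2}(S(z_2))$, so $S(z_1)=S(z_2)\equiv x_0$. For $s\le0$, the infimum in (3.1) can be restricted to $x\ge x_0$, where only $L$ enters. Thus $\hat z_1=\hat z_2$ on $(-\infty,0]$. Also $\hat z_1\le\hat z_2$ everywhere. The inequality is strict at the contact point that (P) supplies for $z_1$, and hence on a compact interval $G\subset(0,\beta)$ around it.

Add to both $\hat z_i$ a triangular function with base $G$. Make it so tall that the right supremum for $\hat z_1$ at $x_0$ is attained in $G$ and exceeds the left supremum. The right supremum for $\hat z_2$ is then strictly larger. Next add a triangular function with base in $(\alpha,0)$, choosing its height so that the common left supremum falls strictly between the two right suprema. We obtain $\psi\in\Psi$ with
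$$\Delta_{\hat z_1+\psi}(x_0)<0<\Delta_{\hat z_2+\psi}(x_0).$$
These inequalities persist near $\psi$, while $\Delta_{\hat z_1+w}\le\Delta_{\hat z_2+w}$ for every $w$. By G1, $K_{\hat z_1}(x_0)>K_{\hat z_2}(x_0)$. So, given $Z^\circ$, at most one $\xi$ yields both (P) and a prescribed value of $V$. A union over tents shows that $V$ has no atoms.

*Case B2.* Here we compare the lower ends of the two distributions. Along a subsequence, $\lambda_k$ converges pointwise. Let $c\in[0,1]$ be the limit at $+\infty$ of the limiting function. Then also $\lim_{q\to\infty}\lim_k\Lambda_k(q)/q=c$. The left derivative of $\hat N$ is
$$\hat\lambda(s)=\inf_{-t\le u<s}\ \sup_{v\ge s}\frac{N(v)-N(u)}{v-u},\tag{3.2}$$
and $T=\hat\lambda(0)\le\sup_{v>0}N(v)/v$. For $q>0$, $0\le s\le q/2$ and $0<\eta<1$, we claim that
$$\mathrm P\big(\hat\lambda(s)<(1-\eta)\lambda(q)\big)\le\frac{128}{\eta^2q\lambda(q)},\tag{3.3}$$
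$$\mathrm P\Big(T\le(1+\eta)\frac{\Lambda(q)}q\Big)\ge\Big(1-\frac{\Lambda(q)}n\Big)^n\frac\eta{1+\eta}.\tag{3.4}$$

For (3.3), take $v=q$ in (3.2) and note that $\Lambda(q)-\Lambda(u)\ge\lambda(q)(q-u)\ge q\lambda(q)/2$. Then apply (2.3) to the increments of $\Pi$ from $\Lambda(q)$.

The event in (3.4) occurs if $\Pi(\Lambda(q))=0$ and $\Pi(r)\le(1+\eta)r$ on $(0,n]$. Daniels' theorem [6] states that $\mathrm P(\sup_{0<r\le n}\Pi(r)/r>x)=1/x$ for $x\ge1$. Conditioning on $\Pi(\Lambda(q))=0$ makes the uniform points stochastically larger, so (3.4) follows.

These bounds show that $\hat\lambda(s)\ge c-o_P(1)$ for each fixed $s\ge0$. They also show that, for every $\eta>0$,
$$\mathrm P(T\le c-\eta)\to0,\qquad \liminf_k\mathrm P(T\le c+\eta)>0.\tag{3.5}$$

Neither (3.3) nor (3.4) uses $\lambda(0)=1$. Both therefore apply conditionally to the resample, with $\hat\lambda$ and $\hat\Lambda\equiv\hat N-\hat N(0)$ in place of $\lambda$ and $\Lambda$. Taking $u=0$ in (3.2) gives $\hat\lambda(s)\le\Lambda(s)/s+\omega_\Pi(s)$ for $s>0$. Hence, for $q>s$,
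$$\hat\Lambda(q)/q\le Ts/q+\Lambda(s)/s+\omega_\Pi(s).$$
Daniels' theorem gives $T=O_P(1)$. Choosing $s$ and then $q$ large makes $\hat\Lambda(q)/q\le c+\eta/2$ with probability as near one as we wish, for all large $k$. The conditional versions of (3.3) and (3.4) now give, for every $\eta>0$,
$$\mathrm P^*(\tilde T\le c-\eta)=o_P(1),\qquad 1/\mathrm P^*(\tilde T\le c+\eta)=O_P(1).\tag{3.6}$$

We have $\tilde D_n=\sup_x|\mathrm P^*(\tilde T-T\le x)-\mathrm P(T-1\le x)|$. Evaluating at $x=c-1-\eta$ and at $x=c-1+\eta$ gives
$$\tilde D_n\ge\begin{cases}\mathrm P^*(\tilde T\le c+\eta)-\mathrm P(T\le c-\eta)&\text{on }\{T\ge1+2\eta\},\\ \mathrm P(T\le c+\eta)-\mathrm P^*(\tilde T\le c-\eta)&\text{on }\{T\le1-2\eta\}.\end{cases}$$
By (3.5) and (3.6), it follows that $\epsilon\le\limsup_k\mathrm P(|T-1|<2\eta)$ for every $\eta>0$.

To contradict this, use Lemma 2.3 to choose $C$ with $\mathrm P(T\notin\mathcal V_C)\le\epsilon/2$ for large $k$. Let $\eta\le1/4$. If $T\in\mathcal V_C$ and $|T-1|<2\eta$, then some $X_i>t$ lies in one of at most $C^2$ intervals that are determined by the other observations. Each interval has length at most $6C\eta$, and the density to the right of $t$ is at most $1/n$. Summing over $i$ bounds the probability by $6C^3\eta$. This is less than $\epsilon/2$ for small $\eta$, which completes the proof. $\square$

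## 4. Discussion and open questions

Since the bounds are uniform in $t$, they also describe the bootstrap across the support. Let $\delta$ correspond to $\epsilon^2$ in Theorem 2.1. By Fubini's theorem and Markov's inequality, with probability at least $1-\epsilon$ the set of $t$ at which $D_n\ge\delta$ has $F$-measure at least $1-\epsilon$. This holds for every $n$ and $f$.

The results concern approximation of the sampling distribution. They do not determine the coverage of a particular confidence interval, and they do not cover statistics that are studentized anew within each resample. They are also compatible with the consistency, under smoothness assumptions, of the smoothed, $m$ out of $n$ and reshaped bootstraps in [5], [11] and [15]. Those procedures change the process whose majorant is taken. Theorem 2.1 shows that adjusting only the location and scale of the output is not enough.

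Several questions remain. The constant $\delta$ comes from a compactness argument, and we do not know its order as $\epsilon\to0$. For resampling from $\hat f_n$, we have not shown that the bound survives location and scale corrections. The proof of Theorem 2.2 does not transfer, because taking the majorant of $Z$ destroys the analytic dependence on the path. Finally, the Gaussian model of Section 2 does not refer to density estimation, so Theorem 2.2 may be useful for isotonic regression and current status data. A uniform statement for those models would need new versions of Lemmas 2.2 and 2.3.
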